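\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hS}{\hat{\mathcal{S}}}
\newcommand{\tG}{\tilde\Gamma}
\newcommand{\KL}{\mathrm{KL}}

\title{The sensitivity limit of subgroup discovery\\ in matched observational studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A search for subgroups that respond to a treatment in an observational study must allow for both multiplicity and hidden bias. We determine how much bias such a search can withstand. For matched studies under Rosenbaum's $\Gamma$-sensitivity model, with any number of controls, we find the asymptotically exact power of the best procedure that controls the subgroup-level false discovery rate (FDR). Suppose there are $s$ affected subgroups of $m$ matched sets each. The smallest FDR level at which nearly all of them can be discovered is
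\[
\sup_{r>0}\; s^{-r}\exp(-mD_{1+1/r})+o(1),
\]
where $D_t$ is the R\'enyi divergence of order $t$ from the sensitivity model to the law of an affected set. When affected subgroups are rare there is one further condition, and it does not involve $\Gamma$. The limit improves with the number of subgroups. For binary and Gaussian outcomes it lies beyond the bias at which every test of a single subgroup becomes powerless. We attain it with a finite-sample valid procedure that builds a weighted copy of each subgroup.
\end{abstract}

\section{Introduction}

\subsection{Where the discoveries stop}
How much hidden bias does it take to erase a list of discoveries? \citet{gui2026} divide a cohort of Wisconsin high school graduates into $25$ subgroups and ask which of them gain from college. At sensitivity parameters $\Gamma=1,1.5,2,2.5,3$, the Benjamini--Hochberg (BH) procedure selects $19,15,10,0,0$ subgroups. Their masking procedure selects $25,25,25,25,0$. Thus the reported sensitivity of a finding depends heavily on the selection method. An investigator who sees the last zero would like to know whether it reflects the method or the study. An investigator planning a study would like to know how small the subgroups can be, and what extra controls are worth.

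\subsection{Limits of sensitivity analysis}
For one hypothesis, such questions are addressed by the design sensitivity \citep{rosenbaum2004} and the Bahadur efficiency of a sensitivity analysis \citep{rosenbaum2015}. For many subgroups there are procedures with family-wise error control \citep{hsu2015} and with FDR control \citep{karmakar2018,gui2026}. To our knowledge, no sharp bound on the power of all FDR-controlling procedures has been available. Three features separate this problem from a single test. Further related work is discussed in Appendix~\ref{app:related}.

\paragraph{Subgroups inform one another.}
Suppose that many promising subgroups owe their appearance to bias. Bias of size $\Gamma$ leaves some randomness in the assignments, so a few of these subgroups should, by chance, look unusually poor. If too few do, the explanation fails. With $s$ subgroups one can check events of probability about $1/s$. The limit therefore depends on the \emph{lower} tail of the evidence for an effect, at depth $1/s$.

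\paragraph{The same data must serve twice.}
When affected subgroups are rare, the data must both locate them and rule out bias. Sample splitting gives a part of the data to each task. To reach the limit we need all of the data for both.

\paragraph{Multiple controls.}
With several controls, the least favorable assignment probabilities depend on the event being bounded. The worst case has to be found together with the statistic.

\subsection{Our contributions}
\begin{itemize}
\item[(1)] We bound the power of every valid procedure in finite samples (Theorem~\ref{thm:ceiling}). We show that the bound is asymptotically exact when all subgroups are affected (Theorem~\ref{thm:dense}). This result is uniform over outcome distributions and subgroup sizes, and both $\Gamma$ and the number of controls may grow.
\item[(2)] When affected subgroups are rare, we show that locating them and ruling out bias impose two separate conditions (Theorem~\ref{thm:sparse}). For any fixed $\Gamma$ that does not explain the effect entirely, the required subgroup size is, to first order, that of an oracle that makes no allowance for bias. BH can need many times more.
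\item[(3)] We introduce weighted copies, which give an FDR-controlling procedure that attains these limits (Theorem~\ref{thm:fdr}). For pairs with monotone odds, one version reaches the threshold for full discovery without knowing the distributions or the sparsity (Theorem~\ref{thm:adapt}).
\item[(4)] We compute the largest tolerable $\Gamma$ for binary and Gaussian outcomes. In both cases nearly all affected subgroups can be discovered at values of $\Gamma$ where no test of one subgroup has power above its level.
\end{itemize}

\section{Problem setup}\label{sec:setup}
There are $K$ subgroups, each with $m$ matched sets. A set has $n\ge2$ units, one of which is treated. Let $\cF$ collect the covariates, unmeasured confounders and potential outcomes, and let $\cZ$ be the event that each set has one treated unit. Assignments in different sets are independent given $(\cF,\cZ)$.

We record a set as $(O,T)$. Here $O$ contains its covariates and its outcomes sorted in decreasing order, and $T\in[n]$ is the rank of the treated unit, with ties broken by unit label. If the treatment affects no unit of the set, then $O$ is fixed by $\cF$. The sensitivity model of \citet{rosenbaum1987} then says that $q_j=\PP(T=j\mid\cF,\cZ)$ satisfies
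\begin{equation}\label{eq:sens}
\max_j q_j\le\Gamma\min_j q_j .
\end{equation}
We call a law of $(O,T)$ \emph{null} if the conditional law of $T$ given $O$ satisfies \eqref{eq:sens}. The data of subgroup $g$ are its $m$ sets, written $X_g$.

\paragraph{Inferential target.}
Let $\cH_0$ be the collection of subgroups in which no unit is affected. A procedure maps $(X_g)_{g\le K}$ and independent randomness to a set $\hS\subseteq[K]$. It is \emph{valid} at level $\alpha\in(0,1)$ if
\[
\EE\left[\frac{|\hS\cap\cH_0|}{|\hS|\vee1}\;\middle|\;\cF,\cZ\right]\le\alpha
\]
in every study whose unaffected sets satisfy \eqref{eq:sens}.

\paragraph{Model for power.}
Validity involves no sampling model. To measure power, let each subgroup be affected independently with probability $\pi\in(0,1]$, and put $s=K\pi$. The sets of an affected subgroup are i.i.d.\ from $P_1$. The sets of an unaffected subgroup are i.i.d.\ from a null law $P_0$, which may itself be biased. Write
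\[
p_j(o)=P_1(T=j\mid O=o),\qquad \Theta(o)=\frac{\max_jp_j(o)}{\min_jp_j(o)},\qquad \tG=\operatorname{ess\,sup}_{P_1}\Theta .
\]
We assume that every $p_j(o)$ is positive. The law $P_1$ is null exactly when $\Gamma\ge\tG$.

Along a sequence of problems with $s\to\infty$ and $\alpha$ fixed, we say that \emph{power $x\in(0,1]$ is attainable} if some sequence of valid procedures selects at least $(x-o_P(1))s$ affected subgroups. This definition gives no credit for selecting everything with probability $\alpha$.

Throughout, $P(f)=\int f\,dP$, the symbol $\EE_1$ denotes expectation for one affected subgroup, and
\[
b=\log\{1+(n-1)\Gamma\}.
\]

\section{Subgroup selection with weighted copies}

\subsection{Construction of test statistics}
Each subgroup places bets that its treated units have poor outcomes. The bets are priced so that an unaffected subgroup cannot lose on average.

\begin{definition}[Fair bet]
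A function $h(o,j)\ge0$ is a fair bet if, for every $o$,
\begin{equation}\label{eq:fair}
\sum_j\{h(o,j)-1\}_+=\Gamma\sum_j\{1-h(o,j)\}_+ .
\end{equation}
\end{definition}
A fair bet satisfies $h\le e^b$, and $Q(h)\ge1$ for every null law $Q$. For a pair, an example is $h(o,1)=1-\gamma(o)$ and $h(o,2)=1+\Gamma\gamma(o)$, with a stake $\gamma(o)\in[0,1]$.

Fix a fair bet $h$, a weight cap $B\ge e^b$ and a move cap $N\in\{1,2,\dots,\infty\}$. From the data $X=(O_i,T_i)_{i\le m}$ of a subgroup we construct a weight $H$ and a copy $\tilde X=(O_i,\tilde T_i)_{i\le m}$. Start with $H=1$ and $\tilde X=X$. For $i=1,\dots,m$:
\begin{enumerate}
\item Multiply $H$ by $h(O_i,T_i)$.
\item If $h(O_i,T_i)>1$, then with probability $1-1/h(O_i,T_i)$ \emph{move} $\tilde T_i$ to a rank $j$ drawn with probability proportional to $\{1-h(O_i,j)\}_+$.
\item Stop if $H>Be^{-b}$ or if $N$ moves have been made.
\end{enumerate}
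The final weight lies in $[0,B]$.

\begin{lemma}[Domination]\label{lem:dom}
Suppose that, given $(O_i)_{i\le m}$, the ranks $T_i$ are independent and satisfy \eqref{eq:sens}. Then $\EE[Hf(\tilde X)]\ge\EE[f(X)]$ for every measurable $f\ge0$.
\end{lemma}
The proof is in Appendix~\ref{app:dom}. Because $f$ is arbitrary, a screening rule may use the very sets on which the bets are placed.

\subsection{The subgroup selection procedure}
A \emph{design} consists of $(h,B,N)$ and a screening rule $\phi(X)\in[0,1]$.

\paragraph{Screening.}
Draw $I_g\sim\mathrm{Bern}(\phi(X_g))$ independently. The candidate list is $\{g:I_g=1\}$.

\paragraph{Estimate of false discoveries.}
Put $W_g=H_g\phi(\tilde X_g)$. Report the candidate list if
\begin{equation}\label{eq:rule}
B+\sum_gW_g\le\alpha\sum_gI_g,
\end{equation}
and report nothing otherwise.

\paragraph{Choice among designs.}
Given $J$ designs, put $\epsilon=1/(3+\log K)$. Report the longest candidate list among the designs that satisfy
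\begin{equation}\label{eq:rule2}
\frac{1+\epsilon}{1-\epsilon}\Big\{\sum_gW_g+\frac B\epsilon\log\frac{JK}\alpha\Big\}\le\alpha\Big(1-\frac1K\Big)\sum_gI_g,
\end{equation}
and report nothing if there is none.

\subsection{Finite-sample FDR control}
\begin{theorem}\label{thm:fdr}
The procedures \eqref{eq:rule} and \eqref{eq:rule2} are valid at level $\alpha$. They remain valid if the designs and the partition into subgroups are chosen using the components $O$ of all sets.
\end{theorem}
The proof is in Appendix~\ref{app:fdr}. It does not need the subgroups to have equal sizes.

\begin{remark}[Relation to masking]
Stake everything on one pair, and let $\phi$ vanish when that pair has a negative sign. Then $\EE[\sum_gW_g\mid\text{data}]$ is $\Gamma$ times a count of negative signs, as in the estimate of \citet{gui2026}. Fractional stakes on many sets reach much rarer events.
\end{remark}

\section{The sensitivity limit}

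\subsection{The least favorable bias}
Fix $r>0$. If $\Theta(o)\le\Gamma$, put $\ell_r(o,j)=1$. Otherwise put
\begin{equation}\label{eq:clip}
\ell_r(o,j)=\frac{\min\{\max(p_j(o),a),\,\Gamma a\}}{p_j(o)},
\end{equation}
where $a=a_r(o)$ is chosen so that $h_r=\ell_r^{1/r}$ satisfies \eqref{eq:fair}. There is exactly one such $a$ between $\min_jp_j$ and $\max_jp_j/\Gamma$. Indeed, on that interval the left side of \eqref{eq:fair} increases strictly from zero and the right side decreases to zero. Define
\begin{equation}\label{eq:lambda}
\rho(r)=P_1(\ell_r),\qquad \lambda(s)=\sup_{r>0}\ \rho(r)^m s^{-r}.
\end{equation}
Also let $\ell_0(o,j)=\min\{1,\Gamma\min_kp_k(o)/p_j(o)\}$ and $\rho(0)=P_1(\ell_0)$.

\begin{lemma}\label{lem:rho}
For every $r>0$:
\begin{enumerate}
\item[\textup{(1)}] $\ell_rP_1/\rho(r)$ is a null law, and $\sum_jp_j\ell_r=\sum_jp_jh_r^{1+r}\le1$ for every $o$;
\item[\textup{(2)}] $\ell_0\le\ell_r\le e^{rb}\ell_0$, and hence $\lambda(s)\ge\rho(0)^m$, with equality if $\log s\ge mb$;
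\item[\textup{(3)}] $\rho(r)=\exp(-D_{1+1/r})$, where $D_t=\min_{Q\ \mathrm{null}}\frac1{t-1}\log P_1\{(dQ/dP_1)^t\}$ and the minimum is over $Q\ll P_1$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:rho}. Now define
\begin{equation}\label{eq:w}
w(X)=\min\Big\{1,\ s^{-r}\prod_{i=1}^m\ell_r(O_i,T_i)\Big\},\qquad
\alpha^*(x)=\min_{0\le\phi\le1,\ \EE_1\phi=x}\frac{\EE_1[w\phi]}x .
\end{equation}
We will see that a skeptic can attribute an affected subgroup to bias with probability $w(X)$ without being contradicted by the data. The number $\alpha^*(x)$ is the mean of the lowest fraction $x$ of these probabilities.

\begin{theorem}\label{thm:ceiling}
For every $s>1$, $r>0$ and $x\in(0,1]$, every procedure that is valid at level $\alpha$ satisfies
\[
\alpha^*(x)\,\PP\big(|\hS|\ge xs\big)\le\alpha+\frac1{\log s}+\frac1{\sqrt{xs}} .
\]
Moreover, $0\le\rho(r)^ms^{-r}-\alpha^*(1)\le1/(s\log s)$.
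\end{theorem}
The proof is in Appendix~\ref{app:ceiling}. From now on, $r$ in \eqref{eq:w} is any sequence that attains the supremum in \eqref{eq:lambda} up to $o(1)$. Then
\[
\alpha^*(1)=\lambda(s)+o(1).
\]

\subsection{Sharp thresholds}
We first isolate the cost of bias by letting every subgroup be affected. The procedure must of course remain valid in all other studies.

\begin{theorem}\label{thm:dense}
Let $\pi=1$ and $K\to\infty$. Let $m$, $n$, $\Gamma$ and $P_1$ depend on $K$ in any way such that $\log(n\Gamma)=o(\log K)$. Power $x$ is attainable if $\limsup\alpha^*(x)<\alpha$, and it is not attainable if $\liminf\alpha^*(x)>\alpha$. In particular, the threshold for power one is $\lambda(K)=\alpha$.
\end{theorem}
The proof is in Appendix~\ref{app:dense}. Some restriction on $\Gamma$ is unavoidable. If $m=1$, $n=2$ and $\Gamma\gg K$, bias alone can make all $K$ signs positive, however strong the effect is.

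Next we let the affected subgroups be mixed with unaffected ones. Put $D=\KL(P_1\|P_0)$.

\begin{theorem}\label{thm:sparse}
Fix $n$, $P_0$ and $P_1$. Let $m,s\to\infty$, let $\Gamma$ converge in $[1,\infty]$, and suppose $\log\Gamma=o(\log s)$. If $\Gamma\to\infty$, assume $P_1(\log\Theta)<\infty$. If $\Gamma\to\tG<\infty$ and $P_1(\Theta=\tG)>0$, assume $\log s=o(m)$. Then power $x$ is attainable if
\begin{equation}\label{eq:two}
\limsup\frac{\log(1/\pi)}m<D\qquad\text{and}\qquad\limsup\alpha^*(x)<\alpha .
\end{equation}
It is not attainable if $\liminf m^{-1}\log(1/\pi)>D$ or if $\liminf\alpha^*(x)>\alpha$.
\end{theorem}
The proof is in Appendix~\ref{app:sparse}. The first condition in \eqref{eq:two} involves the bias that is present, through $P_0$, but not the bias $\Gamma$ that is allowed for. The second does not involve the number of unaffected subgroups, and $\lambda(s)$ decreases as affected subgroups are added.

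\subsection{Adapting to unknown distributions}
The designs used in Theorems~\ref{thm:dense} and~\ref{thm:sparse} are always valid, but they are tuned to $(P_0,P_1,\pi)$. For pairs, the tuning can be removed under a shape condition. Let $Y$ be the treated-minus-control difference. We say that $P_1$ has \emph{monotone odds} if $p_1/p_2$ is at least one and is a nondecreasing function of $|Y|$.

\begin{theorem}\label{thm:adapt}
For $n=2$ there is a valid procedure of the form \eqref{eq:rule2}, which takes only the data, $\Gamma$ and $\alpha$ as input, with the following property. Assume the conditions of Theorem~\ref{thm:dense}, or those of Theorem~\ref{thm:sparse} together with the first inequality in \eqref{eq:two}. Suppose that $P_1$ has monotone odds and $\log\log(Km)=o(\log s)$. If $\limsup\lambda(s)<\alpha$, then $|\hS|\ge(1-o_P(1))s$.
\end{theorem}
The proof is in Appendix~\ref{app:adapt}. By Theorem~\ref{thm:ceiling}, no valid procedure makes this many discoveries when $\liminf\lambda(s)>\alpha$.

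\subsection{Multiple controls}
\begin{proposition}\label{prop:controls}
Deleting a random control from each set cannot decrease $\lambda(s)$. Suppose further that the outcomes in a set are independent normal variables with variance one and a common mean, shifted by $\tau>0$ for the treated unit. Then
\[
\rho(0)=\EE\min\big\{1,\ \Gamma e^{-\tau(R_{\rm treated}-R_{\min})}\big\},
\]
where $R_{\min}$ is the lowest outcome in the set. For fixed $\Gamma$, this tends to zero as $n\to\infty$.
\end{proposition}
The proof is in Appendix~\ref{app:rest}. Thus, for $\pi=1$, any fixed $\Gamma$ and enough controls, power one is attainable even with $m=1$.

Here the treated outcome is compared with the lowest outcome in its set. \citet{gui2026} compare it with the outcome of mirror-image rank. A procedure whose validity rests only on their bounded skewness condition has a stricter limit. Subgroups whose treated units all rank in the lower half satisfy that condition trivially, so they may all be null. Their proportion tends to $\Phi(-\tau)^m$ as $n$ grows, and power one is impossible for such a procedure when this proportion exceeds $\alpha$.

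\section{Applications}

\subsection{Fixed bias, binary outcomes and Gaussian outcomes}
In this subsection $m,s\to\infty$, the laws $P_0$ and $P_1$ are fixed, and $\limsup m^{-1}\log(1/\pi)<D$. We call an affected subgroup \emph{untestable} if $P_1^m$ is within total variation distance $o(1)$ of $Q^m$ for some null $Q$. Every level-$\alpha$ sensitivity analysis of that subgroup alone then has power at most $\alpha+o(1)$. The proofs for this section are in Appendix~\ref{app:rest}.

\begin{corollary}\label{cor:fixed}
Power one is attainable for every fixed $\Gamma<\tG$.
\end{corollary}

\begin{corollary}\label{cor:binary}
Let each subgroup consist of $m$ discordant pairs with binary outcomes, where $P_1(T=1)=\theta/(1+\theta)$ and $\theta>1$. Let $\log s=o(m)$ and, for a constant $c>0$, let
\[
\Gamma=\theta\exp\Big\{-\frac{c\,(1+\theta)}{\sqrt{2\theta\,m\log s}}\Big\}.
\]
Power one is attainable if $c>\log(1/\alpha)$. No positive power is attainable if $c<\log(1/\alpha)$. Affected subgroups are untestable for every $c$.
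\end{corollary}

\begin{corollary}\label{cor:gauss}
Let the treated and control outcomes of an affected pair be independent normal variables with equal variances and $Y\sim\mathcal N(\tau,1)$, where $\tau>0$. Let $\log s/\sqrt{\log m}\to\infty$ and, for a constant $C>0$, let
\[
\Gamma=C\exp\big(2\tau^2+2\tau\sqrt{2\log m}\big).
\]
Power one is attainable if $C<1$. No positive power is attainable if $C\ge1$. Affected subgroups are untestable if $C\ge e^{-4\tau^2}$.
\end{corollary}

\subsection{Comparison with existing work}

\paragraph{BH with sensitivity p-values.}
Let $D^\Gamma=\inf_{Q\text{ null}}\KL(P_1\|Q)$.
\begin{proposition}\label{prop:bh}
Fix $\Gamma$, $P_0$ and $P_1$, and let $m,s\to\infty$ with $\liminf m^{-1}\log(1/\pi)>D^\Gamma$. BH, applied to any valid sensitivity p-values computed subgroup by subgroup, selects $o_P(s)$ affected subgroups.
\end{proposition}
For discordant pairs with $\theta=4$, $\Gamma=3$ and unbiased $P_0$, we have $D\approx0.193$ and $D^\Gamma\approx0.0070$. As $\pi\to0$, BH therefore needs subgroups more than $27$ times as large as Corollary~\ref{cor:fixed} requires.

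\paragraph{Masking.}
Consider the procedure of \citet{gui2026} with $k$ masked signs per subgroup, before conditional calibration, in the setting of Corollary~\ref{cor:binary}. The data could have come from a study with no effect and bias $\theta$. Their skewness constant is the odds of an upper binomial tail, which grows by a factor of at most $(\theta/\Gamma)^k$ when the bias rises from $\Gamma$ to $\theta$. Their Theorem~1 says that the procedure controls the FDR when run with a correct skewness constant, and the procedure depends only on the ratio of that constant to the level. So it selects something with probability at most $\alpha(\theta/\Gamma)^k$. This is $\alpha+o(1)$ whenever $k=o(\sqrt{m\log s})$, which includes the values $k\le4$ used in their main simulations.

\begin{remark}[Scope]
The discoveries in Corollaries~\ref{cor:binary} and~\ref{cor:gauss} are claims about a list, and the null is that no unit in a subgroup is affected. The thresholds are approached as $\log s\to\infty$, so they are not numerical forecasts for a study with $25$ subgroups. Theorem~\ref{thm:sparse} leaves open the case in which $\Theta$ has an atom at $\tG$, $\Gamma\to\tG$, and $s$ is at least exponential in $m$.
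\end{remark}

\begin{thebibliography}{99}\small
\bibitem[Barber and Cand\`es(2015)]{barber2015} Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43.
\bibitem[Barber et al.(2020)]{barber2020} Barber, R. F., Cand\`es, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. \emph{Ann. Statist.} 48.
\bibitem[Bekerman et al.(2024)]{bekerman2024} Bekerman, W., Dalal, A., del Ninno, C. and Small, D. S. (2024). Planning for gold. arXiv:2406.00866.
\bibitem[Chi(2008)]{chi2008} Chi, Z. (2008). FDR control for multiple hypothesis testing on composite nulls. arXiv:0807.4879.
\bibitem[Genovese and Wasserman(2004)]{genovese2004} Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. \emph{Ann. Statist.} 32.
\bibitem[Gui et al.(2026a)]{gui2026} Gui, Y., Small, D. S. and Ren, Z. (2026a). Adaptive discovery of effect modification in matched observational studies. arXiv:2605.09741.
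\bibitem[Gui et al.(2026b)]{gui2026b} Gui, Y., Engelman, M., Herd, P., Sicinski, K., Small, D. S. and Ren, Z. (2026b). Adaptive sample splitting for large-scale testing of composite hypotheses. arXiv:2612.44988.
\bibitem[Heller et al.(2009)]{heller2009} Heller, R., Rosenbaum, P. R. and Small, D. S. (2009). Split samples and design sensitivity in observational studies. \emph{J. Amer. Statist. Assoc.} 104.
\bibitem[Howard and Pimentel(2021)]{howard2021} Howard, S. R. and Pimentel, S. D. (2021). The uniform general signed rank test and its design sensitivity. \emph{Biometrika} 108.
\bibitem[Hsu et al.(2015)]{hsu2015} Hsu, J. Y., Zubizarreta, J. R., Small, D. S. and Rosenbaum, P. R. (2015). Strong control of the familywise error rate in observational studies that discover effect modification by exploratory methods. \emph{Biometrika} 102.
\bibitem[Huber(1965)]{huber1965} Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36.
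\bibitem[Karmakar et al.(2018)]{karmakar2018} Karmakar, B., Heller, R. and Small, D. S. (2018). False discovery rate control for effect modification in observational studies. \emph{Electron. J. Stat.} 12.
\bibitem[Li and Barber(2017)]{li2017} Li, A. and Barber, R. F. (2017). Accumulation tests for FDR control in ordered hypothesis testing. \emph{J. Amer. Statist. Assoc.} 112.
\bibitem[Liu and Lin(2026)]{liu2026} Liu, Y. and Lin, X. (2026). A nearly minimax optimal method for testing a large number of composite null hypotheses. arXiv:2612.05211.
\bibitem[Mironov(2017)]{mironov2017} Mironov, I. (2017). R\'enyi differential privacy. \emph{IEEE Computer Security Foundations Symposium}.
\bibitem[Nie and Wu(2023)]{nie2023} Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.
\bibitem[Roquain and Verzelen(2022)]{roquain2022} Roquain, E. and Verzelen, N. (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? \emph{Ann. Statist.} 50.
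\bibitem[Rosenbaum(1987)]{rosenbaum1987} Rosenbaum, P. R. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. \emph{Biometrika} 74.
\bibitem[Rosenbaum(2004)]{rosenbaum2004} Rosenbaum, P. R. (2004). Design sensitivity in observational studies. \emph{Biometrika} 91.
\bibitem[Rosenbaum(2015)]{rosenbaum2015} Rosenbaum, P. R. (2015). Bahadur efficiency of sensitivity analyses in observational studies. \emph{J. Amer. Statist. Assoc.} 110.
\bibitem[Shafer(2021)]{shafer2021} Shafer, G. (2021). Testing by betting. \emph{J. R. Stat. Soc. A} 184.
\bibitem[Storey(2002)]{storey2002} Storey, J. D. (2002). A direct approach to false discovery rates. \emph{J. R. Stat. Soc. B} 64.
\bibitem[Sun and Cai(2007)]{sun2007} Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. \emph{J. Amer. Statist. Assoc.} 102.
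\bibitem[Zhao et al.(2018)]{zhao2018} Zhao, Q., Small, D. S. and Rosenbaum, P. R. (2018). Cross-screening in observational studies that test many hypotheses. \emph{J. Amer. Statist. Assoc.} 113.
\end{thebibliography}

\appendix
\section{Additional related work}\label{app:related}

\paragraph{Optimal FDR control and the number of nulls.}
\citet{sun2007} and \citet{nie2023} determine optimal procedures for a known null law. Bounding the number of nulls by the observations least favorable to an effect goes back to \citet{storey2002} and \citet{genovese2004}. When $\phi\equiv1$, rule \eqref{eq:rule} applies that idea far in the tail. For finitely many null laws, \citet{chi2008} uses the fact that the null component must fit under the distribution of the data. \citet{liu2026} study least conservative FDR estimates for union nulls. Writing one mixture in two ways is also the lower-bound device of \citet{roquain2022}. In our problem the null component need only fit up to a mass of order $1/s$, and this is the source of the factor $s^{-r}$.

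\paragraph{Screening in sensitivity analysis.}
\citet{heller2009}, \citet{zhao2018}, \citet{bekerman2024} and \citet{gui2026,gui2026b} show that screening reduces the cost of multiplicity under a sensitivity model. Corollary~\ref{cor:fixed} is a sharp form of that observation. Sample splitting would suffice for it, whereas Theorem~\ref{thm:sparse} also covers cases where both conditions in \eqref{eq:two} are nearly tight. \citet{howard2021} show that a single test can have infinite design sensitivity for Gaussian outcomes.

\paragraph{Techniques.}
The offset in \eqref{eq:rule} follows \citet{barber2015} and \citet{li2017}, and its leave-one-out analysis follows \citet{barber2020}. Clipping to obtain a least favorable law is due to \citet{huber1965}. The betting language is that of \citet{shafer2021}, although our null expectations are at least one rather than at most one. Inequality \eqref{eq:excess} below is a form of the conversion from R\'enyi to approximate differential privacy \citep{mironov2017}. Lemmas~\ref{lem:choice} and~\ref{lem:stop} show that this conversion loses nothing in the present problem.

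\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:dom}}\label{app:dom}
Condition on the $O_i$. Let $\kappa_i(t,j)$ be the expectation, given the past and $T_i=t$, of the factor applied to $H$ at step $i$ times $\ind\{\tilde T_i=j\}$. After stopping, $\kappa_i(t,j)=\ind\{t=j\}$. Before stopping, with $h_j=h(O_i,j)$ and $0/0=0$,
\begin{equation}\label{eq:kernel}
\kappa_i(t,t)=\min(1,h_t),\qquad \kappa_i(t,j)=\frac{(h_t-1)_+(1-h_j)_+}{\sum_k(1-h_k)_+}\quad(j\ne t).
\end{equation}
Let $q$ be the law of $T_i$. We claim that $\sum_tq_t\kappa_i(t,j)\ge q_j$. This is immediate after stopping or if $h_j\ge1$. Otherwise \eqref{eq:fair} and \eqref{eq:sens} give
\[
\sum_tq_t\kappa_i(t,j)\ge q_jh_j+(1-h_j)\Gamma\min_tq_t\ge q_j .
\]
Induction on $i$ yields $\EE[H\ind\{\tilde T=(j_1,\dots,j_m)\}]\ge\prod_i\PP(T_i=j_i)$. Multiply by $f$ and sum. \qed

\subsection{Proof of Theorem~\ref{thm:fdr}}\label{app:fdr}
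Condition on $\cF$, $\cZ$ and the data of all affected sets. This fixes every $O$, and hence the partition and the designs. The remaining ranks are independent and satisfy \eqref{eq:sens}. For each design the pairs $(I_g,W_g)$ are therefore independent, and $\EE W_g\ge\EE I_g$ for $g\in\cH_0$ by Lemma~\ref{lem:dom}.

For \eqref{eq:rule}, independence and $W_g\le B$ give
\[
\mathrm{FDR}\le\alpha\sum_{g\in\cH_0}\EE\frac{I_g}{B+\sum_{g'\ne g}W_{g'}}
\le\alpha\sum_{g\in\cH_0}\EE\frac{W_g}{B+\sum_{g'\ne g}W_{g'}}
\le\alpha\,\EE\sum_g\frac{W_g}{\sum_{g'}W_{g'}}\le\alpha .
\]

For \eqref{eq:rule2}, fix a design and $g\in\cH_0$. Put $U_g=\frac{1-\epsilon}{1+\epsilon}\epsilon I_g/B$ and $V_g=\epsilon W_g/B$. Both lie in $[0,\epsilon]$, so $(U_g-V_g)^2\le\epsilon(U_g+V_g)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\EE e^{U_g-V_g}\le1+(1+\epsilon)\EE U_g-(1-\epsilon)\EE V_g\le1 .
\]
By Markov's inequality and a union bound, with probability at least $1-\alpha/K$ we have $\sum_{g\in\cH_0}(U_g-V_g)\le\log(JK/\alpha)$ for all designs. On this event the left side of \eqref{eq:rule2} bounds the number of nulls in each candidate list. Hence $\mathrm{FDR}\le\alpha(1-1/K)+\alpha/K=\alpha$. \qed

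\subsection{Proof of Lemma~\ref{lem:rho}}\label{app:rho}
The pointwise claims are trivial if $\Theta(o)\le\Gamma$, so let $\Theta(o)>\Gamma$.

(1) The masses $p_j\ell_r(o,j)$ lie in $[a,\Gamma a]$, which gives the first claim. They equal $a$ where $h_r>1$ and $\Gamma a$ where $h_r<1$. Thus \eqref{eq:fair} gives $\sum_jp_j\ell_r(h_r-1)=0$, which is the stated identity. Call the common value $z$. Jensen's inequality gives $z=\sum_jp_j\ell_r^{1+1/r}\ge z^{1+1/r}$, so $z\le1$.

(2) We have $1\le(a/\min_jp_j)^{1/r}=\max_jh_r\le e^b$. The numerator in \eqref{eq:clip} lies between $p_j\ell_0$ and $(a/\min_kp_k)\,p_j\ell_0$. The claims about $\lambda$ follow from $\rho(0)\le\rho(r)\le e^{rb}\rho(0)$ on letting $r\downarrow0$.

(3) For null $Q\ll P_1$, H\"older's inequality and (1) give
\[
1\le Q(h_r)\le\rho(r)^{1/(1+r)}\big[P_1\{(dQ/dP_1)^{1+1/r}\}\big]^{r/(1+r)} .
\]
So $P_1\{(dQ/dP_1)^{1+1/r}\}\ge\rho(r)^{-1/r}$. By (1), equality holds for $Q=\ell_rP_1/\rho(r)$. \qed

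\subsection{Proof of Theorem~\ref{thm:ceiling}}\label{app:ceiling}

\paragraph{Step 1: a null component that almost fits.}
Let $\Lambda=s^{-r}\prod_i\ell_r(O_i,T_i)$ and $\nu=\Lambda P_1^m$. Then $\nu=\rho(r)^ms^{-r}Q^m$ for the null law $Q=\ell_rP_1/\rho(r)$. For $z\ge1$ we have $1-1/z\le\log z\le rz^{1/r}$. By Lemma~\ref{lem:rho}(1), the positive measure $\nu-wP_1^m$ therefore has mass
\begin{equation}\label{eq:excess}
\EE_1(\Lambda-1)_+\le r\,\EE_1\Lambda^{1+1/r}=\frac{r\,s^{-r}\rho(r)^m}s\le\frac1{s\log s}.
\end{equation}
Since $\alpha^*(1)=\EE_1w$, this proves the last claim of the theorem.

\paragraph{Step 2: a second explanation of the data.}
Mark every unaffected subgroup. Mark each affected subgroup independently with probability $w(X_g)$. Let $\bar w_g$ be the marking probability of $g$, and let $F$ be the proportion of $\hS$ that is marked, with $F=0$ if $\hS=\varnothing$.

Form a second model by replacing the component $\pi wP_1^m$ of the marked subgroups with $\pi(\EE_1w)Q^m$. The two components have equal mass and both lie below $\pi\nu$. By \eqref{eq:excess}, the joint law of all data and marks changes by at most $K\pi/(s\log s)=1/\log s$ in total variation.

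The second model is a mixture of studies allowed in Section~\ref{sec:setup} in which $\cH_0$ is the marked set. For a set in a marked subgroup, draw $O$, give unit $j$ the $j$th outcome as both potential outcomes, and assign treatment by the conditional law of $T$. For an unmarked subgroup, draw its data first, assign treatment deterministically, and choose the unobserved potential outcomes so that all effects are nonzero. (For untied pairs one can instead give both units the same potential outcomes and toss a fair coin. In that case the theorem holds even if the sensitivity model is imposed on every set.) Validity now gives
\[
\EE F\le\alpha+1/\log s
\]
in the original model.

\paragraph{Step 3: long lists contain many marks.}
Choose $t\in[0,1]$ with $P_1^m(w<t)\le x\le P_1^m(w\le t)$. Then $\alpha^*(x)=t-\EE_1(t-w)_+/x$. Put
\[
Z=t-\frac1{xs}\sum_g(t-\bar w_g)_+ .
\]
We have $\EE Z=\alpha^*(x)$ and $\mathrm{Var}(Z)\le1/(xs)$. On the event $E=\{|\hS|\ge xs\}$, the average of $\bar w_g$ over $\hS$ is at least $Z$. The procedure does not see the marks, so
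\[
\EE F\ge\EE[Z\ind_E]\ge\alpha^*(x)\PP(E)-(xs)^{-1/2}.
\]
Combining this with Step 2 completes the proof. \qed

\subsection{Two lemmas on the weight of an affected subgroup}

\begin{lemma}\label{lem:choice}
For every $L>0$ there is $r'>0$ such that $h=h_{r'}$ and $y=P_1(h)$ satisfy
\[
0<y\le1,\qquad P_1(h\log h)\le yL/m,\qquad y^m\le\lambda(e^L)+1/L,\qquad P_1\{(h-1)_+\}\le P_1(\Theta>\Gamma).
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:rho}(1) and Jensen's inequality give $\sum_jp_jh_r\le1$ for every $o$ and $r$. Also $h_r>0$, and $h_r=1$ where $\Theta\le\Gamma$. This proves the first and last claims for every $r$.

The root $a_r(o)$ is continuous in $r$, being the unique zero in a compact interval of a jointly continuous function. Since $h_r\le e^b$, the function $c(r)=mP_1(h_r\log h_r)/P_1(h_r)$ is continuous. Since $\Theta^{-1/r}\le h_r\le\Theta^{1/r}$, bounded convergence gives $c(r)\to0$ as $r\to\infty$.

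Suppose that $c(r')=L$ for some $r'$. Jensen's inequality under the law $hP_1/y$ gives $\rho(r')=P_1(h^{1+r'})\ge ye^{r'L/m}$. Hence $y^m\le\rho(r')^me^{-r'L}\le\lambda(e^L)$.

Otherwise $c(r)<L$ for all $r$. As $r\downarrow0$ we have $P_1(h_r)^m\le\rho(r)^{m/(1+r)}\to\rho(0)^m\le\lambda(e^L)$, so a small $r'$ works.
\end{proof}

\begin{lemma}\label{lem:stop}
Let $L,\Delta>0$. Let $h$ be a fair bet with $y=P_1(h)\in(0,1]$ and $P_1(h\log h)\le yL/m+1-y$. Suppose that $\log B\ge L+2\Delta+b$. Put $v=(2+b)(L+2)$. Then
\[
\EE_1H\le y^m+\frac1\Delta+\frac v{\Delta^2}+\frac1N\min\Big[mP_1\{(h-1)_+\},\ \sqrt{mv}\Big].
\]
\end{lemma}
\begin{proof}
Let $\sigma\le m$ be the number of steps performed. Let $\bar\PP$ describe the construction when the sets are i.i.d.\ from $hP_1/y$. Since $\sigma$ is a stopping time, a change of measure on each event $\{\sigma=k\}$ gives $\EE_1H=\bar\EE y^\sigma$.

Let $G$ be independent of everything else, with $\bar\PP(G\ge k)=y^k$, and put $M=\min(G,m)$. Then
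\[
\EE_1H=\bar\PP(G\ge\sigma)\le y^m+\bar\PP(\text{a cap is reached within $M$ steps}).
\]
Also $\bar\EE M=\sum_{k=1}^my^k$, so $\bar\EE M\le my$ and $\bar\EE M\cdot(1-y)/y\le1$.

Put $\xi_i=\log h(O_i,T_i)$. Then $\bar\EE\xi_1\le L/m+(1-y)/y$. For all real $z$,
\[
z^2\le(2+z_+)(e^{-z}+z-1).
\]
For $z\le0$ this is Taylor's inequality, and for $z>0$ it is $e^{-z}\ge(2-z)/(2+z)$. Consequently $h\log^2h\le(2+b)(h\log h-h+1)$. It follows that
\[
\bar\EE\xi_1^2\le(2+b)\{L/m+2(1-y)/y\},\qquad\text{and so}\qquad\bar\EE M\cdot\bar\EE\xi_1^2\le v .
\]

Reaching the weight cap within $M$ steps requires $\sum_{i\le k}\xi_i>L+2\Delta$ for some $k\le M$. Then either $M(1-y)/y>\Delta$, or a centered partial sum up to $M$ exceeds $\Delta$. The first event has probability at most $1/\Delta$ by Markov's inequality. The second has probability at most $v/\Delta^2$ by Kolmogorov's inequality given $M$.

At each step the probability of a move is at most $\bar\EE(1-1/h)_+$. This equals $P_1\{(h-1)_+\}/y$ and is at most $(\bar\EE\xi_1^2)^{1/2}$. Multiplying by $\bar\EE M$ bounds the expected number of moves within $M$ steps by the minimum in the statement. Markov's inequality handles the move cap.
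\end{proof}

\subsection{Proof of Theorem~\ref{thm:dense}}\label{app:dense}
Suppose that $\liminf\alpha^*(x)>\alpha$. For $x'<x$ we have $x\alpha^*(x)\le x'\alpha^*(x')+x-x'$. Thus $\liminf\alpha^*(x')>\alpha$ for some $x'<x$. Theorem~\ref{thm:ceiling} gives $\limsup\PP(|\hS|\ge x's)<1$, so power $x$ is not attainable. This argument holds for every $\pi$.

Now suppose that $\limsup\alpha^*(x)+\eta/x<\alpha$ for some $\eta\in(0,1)$.

\paragraph{Step 1: the mean weight matches the lower bound.}
Put
\[
L=(1-\eta)\log s,\qquad\Delta=\tfrac\eta8\log s,\qquad\log B=L+2\Delta+b,\qquad N=\infty,
\]
and take $h$ from Lemma~\ref{lem:choice}. Since $b=o(\log s)$, we have $v/\Delta^2\to0$ and eventually $B\le s^{1-\eta/2}$. Since $\rho\le1$,
\[
\lambda(s^{1-\eta})\le\lambda(s)^{1-\eta}\le\lambda(s)+\eta .
\]
Lemma~\ref{lem:stop} and $\EE_1w=\lambda(s)+o(1)$ now give
\begin{equation}\label{eq:mass}
\EE_1H\le\EE_1w+\eta+o(1).
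\end{equation}

\paragraph{Step 2: the weighted copy reproduces the null component.}
Let $0\le\phi\le1$. The function $k(X)=\EE[H\{1-\phi(\tilde X)\}\mid X]$ takes values in $[0,B]$. By \eqref{eq:excess} and Lemma~\ref{lem:dom},
\[
\EE_1k\ge\EE_1[wk]\ge\nu(k)-\frac B{s\log s}\ge\nu(1-\phi)-o(1)\ge\EE_1[w(1-\phi)]-o(1).
\]
Subtracting this from \eqref{eq:mass} gives, uniformly in $\phi$,
\begin{equation}\label{eq:sandwich}
\EE_1[H\phi(\tilde X)]\le\EE_1[w\phi]+\eta+o(1).
\end{equation}

\paragraph{Step 3: concentration.}
Use a minimizer $\phi_x$ from \eqref{eq:w}. By \eqref{eq:sandwich}, the sum $\sum_gW_g$ has mean at most $s\{x\alpha^*(x)+\eta+o(1)\}$. Its variance is at most $B$ times its mean, which is $o(s^2)$. The candidate list contains $(x+o_P(1))s$ affected subgroups, and $B=o(s)$. Thus \eqref{eq:rule} holds with probability tending to one. \qed

\subsection{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}

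\paragraph{Step 1: impossibility.}
The case $\liminf\alpha^*(x)>\alpha$ was treated in Appendix~\ref{app:dense}. Suppose that $\liminf m^{-1}\log(1/\pi)>D$. Let $\zeta_g$ be the posterior probability that $g$ is affected. By the law of large numbers, $\pi\,dP_1^m/dP_0^m\to0$ in $P_1^m$-probability. So for fixed $\varepsilon>0$,
\[
\EE\sum_g\zeta_g\ind\{\zeta_g>\varepsilon\}=s\,P_1^m(\zeta_1>\varepsilon)=o(s).
\]
On $\{|\hS|\ge xs/2\}$, the posterior mean of the false discovery proportion is therefore at least $1-\varepsilon-o_P(1)$. Validity forces $\limsup\PP(|\hS|\ge xs/2)\le\alpha<1$.

\paragraph{Step 2: few moves are needed.}
Assume \eqref{eq:two}. Choose $\eta,L,\Delta,B,h$ as in Appendix~\ref{app:dense}, except for the change of $L$ in case (i) below. Put $\bar N=\min\{mP_1(\Theta>\Gamma),\sqrt{mv}\}$. We show that $(1+\bar N)b=o(m)$.

First, $\liminf mP_1(\Theta>\Gamma)>0$. Otherwise $\lambda(s)\ge\rho(0)^m\ge1-mP_1(\Theta>\Gamma)\to1$ along a subsequence, which forces $\alpha^*(x)\to1$ there. In particular $\lim\Gamma\le\tG$. There are three cases.
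\begin{itemize}
\item[(i)] If $\lim\Gamma<\tG$, take $L=\min\{(1-\eta)\log s,\sqrt m\}$. Here $b$ is bounded and $\limsup\rho(0)<1$. By Lemma~\ref{lem:rho}(2), there are constants $r_0>0$ and $c_0<1$ such that eventually $\rho(r)\le c_0$ for all $r\le r_0$. Hence $\lambda(e^L)\le\max(c_0^m,e^{-r_0L})\to0$. Also $\bar N=O(m^{3/4})$.
\item[(ii)] If $\Gamma\to\tG$ and $P_1(\Theta=\tG)=0$, then $bP_1(\Theta>\Gamma)\to0$. When $\tG=\infty$ this uses $P_1(\log\Theta)<\infty$. Thus $\bar Nb=o(m)$, and $b=o(m)$ because $mP_1(\Theta>\Gamma)$ is bounded away from zero.
\item[(iii)] In the remaining case $b$ is bounded and $L=o(m)$, so $\sqrt{mv}=o(m)$.
\end{itemize}
Take $N=1+\lfloor(\bar Nm/b)^{1/2}\rfloor$. Then $\bar N/N\to0$ and $Nb=o(m)$. By Lemma~\ref{lem:stop}, \eqref{eq:mass} still holds, and so does \eqref{eq:sandwich}.

\paragraph{Step 3: screening.}
The Donsker--Varadhan formula states that $D=\sup_f\{P_1(f)-\log P_0(e^f)\}$, where $f$ ranges over bounded measurable functions. Choose such an $f$ and a number $t$ with
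\begin{equation}\label{eq:dv}
P_1(f)>t,\qquad t-\log P_0(e^f)>\limsup m^{-1}\log(1/\pi).
\end{equation}
Let $A=\{\sum_if(O_i,T_i)\ge mt\}$. Then $P_1^m(A)\to1$. Chernoff's bound gives $P_0^m(A)\le\pi e^{-c_1m}$ eventually, for some $c_1>0$.

\paragraph{Step 4: copies of unaffected subgroups are also screened out.}
Work under $P_0^m$ given the $O_i$, and write $q$ for the law of the rank vector. For a rank vector $\mathbf j$,
\[
\EE[H\ind\{\tilde T=\mathbf j\}]=\sum_{\mathbf t}q(\mathbf t)\prod_i\kappa_i(t_i,j_i).
\]
Here the earlier coordinates of $\mathbf t$ and $\mathbf j$ determine whether the construction has stopped before step $i$. Only vectors $\mathbf t$ within Hamming distance $N$ of $\mathbf j$ contribute, and there are at most $(enm/N)^N$ of them. For each, the product is at most $e^{bN}$ by \eqref{eq:kernel}, and $q(\mathbf t)\le\Gamma^Nq(\mathbf j)$. Since $Nb=o(m)$ and $b\ge\log\max(2,\Gamma)$, the sum is at most $e^{o(m)}q(\mathbf j)$. Therefore
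\[
\EE_{P_0^m}[H\ind_A(\tilde X)]\le e^{o(m)}P_0^m(A)=o(\pi).
\]

Use $\phi=\ind_A\phi_x$. The unaffected subgroups add $o(s)$ to the mean of $\sum_gW_g$. Also $\EE_1\phi=x-o(1)$ and $\EE_1[w\phi]\le x\alpha^*(x)$. Step 3 of Appendix~\ref{app:dense} now applies unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

\paragraph{Step 1: the designs.}
Enumerate once and for all the pairs $(f,t)$ in which $t$ is rational and each $f(\cdot,j)$ is a finite rational combination of indicators of dyadic cubes. Start with $(0,0)$, for which $A$ is the whole space. Any bounded $f$ can be approximated in $L^1(P_0+P_1)$ by uniformly bounded functions of this form. So in the setting of Theorem~\ref{thm:sparse}, some fixed pair in the enumeration satisfies \eqref{eq:dv}.

With $\epsilon$ as in \eqref{eq:rule2}, use all combinations of:
\begin{itemize}
\item $\phi=\ind_A$ for the first $K$ pairs $(f,t)$;
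\item $\log B-b\in\{0,\dots,\lceil\log K\rceil\}$ and $N\in[m]\cup\{\infty\}$;
\item stakes $\gamma$ that are nondecreasing in $|Y|$ and take values in the grid consisting of $0$ and the powers $(1-\epsilon)^k\ge\epsilon/m$, $k\ge0$.
\end{itemize}
Stakes that agree at all $Km$ observed values of $|Y|$ count as one. A stake is determined by one breakpoint for each grid value, so $\log J=O(\log^3(Km))$. The procedure is valid by Theorem~\ref{thm:fdr}.

\paragraph{Step 2: rounding the bet.}
Let $h=h_{r'}$ be the bet used in Appendix~\ref{app:dense} or~\ref{app:sparse} with $x=1$, and put $y=P_1(h)$. Solving \eqref{eq:fair} shows that its stake is
\[
\gamma=\Big\{1-\frac{1+\Gamma}{\Gamma+(\Theta/\Gamma)^{1/r'}}\Big\}_+ ,
\]
which is nondecreasing in $|Y|$. Round it down to the grid, obtaining $\gamma'$, $h'$ and $y'=P_1(h')$. Then $(1-\epsilon)\gamma-\epsilon/m\le\gamma'\le\gamma$. Since $1-y=P_1\{\gamma(\Theta-\Gamma)/(1+\Theta)\}$, and likewise for $y'$,
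\begin{equation}\label{eq:round}
y\le y'\le1,\qquad1-y'\ge(1-\epsilon)(1-y)-\epsilon/m .
\end{equation}
The mean value theorem and the bound $mz(1-z)^{m-1}\le1$ on $[0,1]$ give
\[
(y')^m\le\{1-(1-\epsilon)(1-y)\}^m+\epsilon\le y^m+3\epsilon .
\]
From \eqref{eq:round} and $\epsilon\le1/3$ we also get $y'-y\le\frac12(1-y'+1/m)\le1-y'+y'/m$. Because $h'$ lies between $1$ and $h$, we have $h'\log h'-h'\le h\log h-h$. Hence
\[
P_1(h'\log h')\le yL/m+y'-y\le y'(L+1)/m+1-y' .
\]
Finally, $(h'-1)_+\le(h-1)_+$.

\paragraph{Step 3: conclusion.}
Lemma~\ref{lem:stop} applies to $h'$ with $L+1$ in place of $L$ and $\log B=b+\lceil L+1+2\Delta\rceil$. The estimates in Appendices~\ref{app:dense} and~\ref{app:sparse} therefore hold for this design, which eventually agrees on the sample with one of the $J$ designs. Since $B\le s^{1-\eta/2}$ and $\log\log(Km)=o(\log s)$, we have $(B/\epsilon)\log(JK/\alpha)=o(s)$. So the design satisfies \eqref{eq:rule2} with probability tending to one. Its list has at least $(1-o_P(1))s$ members, and the reported list is no shorter. \qed

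\subsection{Proofs of the propositions and corollaries}\label{app:rest}

\paragraph{Proof of Proposition~\ref{prop:controls}.}
Under a null law, given $O$ and the deleted unit, the probabilities of treatment among the remaining units are proportional to the original ones. So deletion maps null laws to null laws. R\'enyi divergences do not increase when a Markov kernel is applied to both arguments, and Lemma~\ref{lem:rho}(3) gives the first claim. In the normal model, $p_j$ is proportional to $e^{\tau R_{(j)}}$, where $R_{(j)}$ is the outcome of rank $j$. This gives the formula. As $n\to\infty$, $R_{\rm treated}-R_{\min}\to\infty$ in probability. \qed

\paragraph{Proof of Corollary~\ref{cor:fixed}.}
Case (i) in Appendix~\ref{app:sparse} shows that $\lambda(s)\to0$. Apply Theorem~\ref{thm:sparse}. \qed

\paragraph{Proof of Corollary~\ref{cor:binary}.}
Put $\delta=\log(\theta/\Gamma)$. Solving \eqref{eq:fair} gives
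\[
\rho(r)=\frac{1+\Gamma}{1+\theta}\Big(\frac{1+\Gamma}{1+\Gamma e^{-\delta/r}}\Big)^r .
\]
Let $\psi$ be the cumulant generating function of a centered Bernoulli variable with odds $\Gamma$. Substituting $z=\delta/r$,
\[
-\log\lambda(s)=m\psi(\delta)+\delta\inf_{z>0}\frac{m\psi(-z)+\log s}z .
\]
The first term is $O(1/\log s)$. The ratio $\psi(-z)/z$ is increasing, and $\psi(-z)\sim z^2\theta/\{2(1+\theta)^2\}$ as $z\to0$ and $\Gamma\to\theta$. Since $\log s=o(m)$, the infimum is $(1+o(1))\sqrt{2\theta m\log s}/(1+\theta)$. Hence $\lambda(s)\to e^{-c}$.

For every $r$, the law $Q=\ell_rP_1/\rho(r)$ has odds $\Gamma$, and $m\KL(P_1\|Q)=O(m\delta^2)\to0$. By Pinsker's inequality the subgroups are untestable, and $dQ^m/dP_1^m\to1$ in probability. Thus $w\to e^{-c}$ in probability and $\alpha^*(x)\to e^{-c}$ for every $x$. Apply Theorem~\ref{thm:sparse}. \qed

\paragraph{Proof of Corollary~\ref{cor:gauss}.}
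Here $\Theta=e^{2\tau|Y|}$. Put $z=\sqrt{2\log m}+(\log C)/(2\tau)$, so that $\Gamma=e^{2\tau(z+\tau)}$ and $P_1(\Theta>\Gamma)\le2\Phi(-z)$.

If $C\ge1$, then $mP_1(\Theta>\Gamma)\to0$. Hence $\lambda(s)\to1$ and $\alpha^*(x)\to1$ for every $x$.

If $C<1$, put $r_0=(b\log s)^{-1/2}$. Then $s^{-r_0}\to0$ and $r_0b\to0$. On $E=\{\Theta>\Gamma/\sqrt C\}$, Lemma~\ref{lem:rho}(2) gives, uniformly in $r\le r_0$,
\[
\sum_jp_j\ell_r\le e^{r_0b}\frac{1+\Gamma}{1+\Theta}\le\sqrt C+o(1).
\]
Off $E$ the sum is at most one. Moreover $mP_1(E)\ge m\Phi\{-\sqrt{2\log m}-(\log C)/(4\tau)\}\to\infty$. Thus $\sup_{r\le r_0}\rho(r)^m\to0$, and $\lambda(s)\to0$. Theorem~\ref{thm:sparse} gives both claims about power.

Finally, let $Q$ keep the law of $O$ and replace the odds $\Theta$ by $\min(\Theta,\Gamma)$. The total variation distance between $Q^m$ and $P_1^m$ is at most
\[
\frac{mP_1(\Theta>\Gamma)}\Gamma\le\frac mz\,e^{-(z+2\tau)^2/2}.
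\]
If $C\ge e^{-4\tau^2}$, then $z+2\tau\ge\sqrt{2\log m}$ and this bound tends to zero. \qed

\paragraph{Proof of Proposition~\ref{prop:bh}.}
Put $C_0=4/(1-\alpha)$. With probability tending to one there are at most $2s$ affected subgroups. If BH then makes $k\ge C_0s$ selections, at least $(1+\alpha)k/2$ null p-values are at most $\alpha k/K$. By Chernoff's bound this has probability at most $e^{-c_2k}$, where $c_2>0$ depends only on $\alpha$. Summing over $k$ shows that, with probability tending to one, every selected p-value is at most $C_0\pi$.

Choose a null $Q$ and a number $d$ with $\KL(P_1\|Q)<d<\liminf m^{-1}\log(1/\pi)$. Every valid p-value $\mathsf p$ satisfies
\[
P_1^m(\mathsf p\le C_0\pi)\le e^{md}C_0\pi+P_1^m\big(dP_1^m/dQ^m>e^{md}\big).
\]
Both terms tend to zero, and Markov's inequality completes the proof. \qed

\end{document}
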